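# Increasing-Block Pricing Makes Polymatroid Load Balancing Games Dominance Solvable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automated electricity consumers that react to the same real-time prices may move together and never settle. In this paper it is shown that increasing-block pricing, which is serial cost sharing applied in each time slot, prevents this. If the slot costs are strictly convex and each consumer's feasible schedules form a polymatroid base polytope, the load balancing game is dominance solvable. With $N$ consumers and $T$ slots, $O((NT)^3+(NT)^2\log(1/\varepsilon))$ rounds of asynchronous best responses reach the unique Nash equilibrium to relative accuracy $\varepsilon$, uniformly over such costs. Among compact convex schedule sets with fixed total energy, the polymatroid condition is exact: every other set admits a two-consumer game with two equilibria.

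When consumers may place fixed requirements freely, the equilibrium minimizes total cost. No other slot tariff has this guarantee if it is smooth, anonymous and budget balanced, charges idle consumers nothing, and is monotone in the demands of others. Under polymatroid constraints and identical slot costs, the worst-case ratio of equilibrium peak to optimal peak is the harmonic number $H_T$. Finally, dominance solvability and optimality are extended to series-parallel networks with common terminals.

## I. Introduction

The cost of supplying electricity rises with the load and changes over the day. Real-time pricing passes this cost on to consumers, whose controllers can then shift flexible loads to cheaper hours. For this to work, the resulting game should have one equilibrium, that equilibrium should balance the load, and uncoordinated consumers should find it.

Agarwal and Cui [1] studied such games under two schemes that recover the cost of every slot: average-cost pricing and a time-variant increasing-block pricing. For cost-minimizing consumers with no scheduling restrictions, and the same cost function in every slot, they found that both schemes lead to a flat load. Unequal slots, scheduling restrictions and convergence were not analyzed. A billing rule based on the total daily cost attains the optimum [2], but it charges consumers with equal energy equally, whenever they consume.

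Average-cost pricing gives an atomic splittable flow game [3], [4], which has been studied extensively. For convex unit prices, uniqueness was proved under power limits in [5], for certain polymatroids in [6], and for all polymatroids in [7]. The convergence results need further conditions. The authors in [5] treated cyclic best responses with affine prices, and damped dynamics were treated under restrictions on the price functions in [8], [9]. Simultaneous best responses can cycle even with quadratic costs.

The increasing-block scheme of [1] coincides, in each slot, with the serial rule of Moulin and Shenker [10]. They proved that its demand game for one good is dominance solvable. The related results in [11], [12] also concern agents who each choose one number. The argument in [10] starts from the smallest consumer, whose bill does not depend on how much more the others take. With several slots no such consumer need exist, since one consumer can be smaller than another in one slot and larger in the next.

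In this paper we prove a dominance solvability theorem for many goods, with payoffs linear in money, and determine its scope. Costs are strictly convex throughout.

1. With polymatroid constraints, the game is dominance solvable at a polynomial rate that does not depend on the costs (Theorem 1). Concave revenues from the total energy of each appliance are allowed (Corollary 2).
2. For every other compact convex schedule set with fixed total energy, even uniqueness can fail (Theorem 2).
3. With fixed requirements and no scheduling restrictions, the equilibrium minimizes total cost (Theorem 3). This property characterizes the scheme among tariffs satisfying four conditions that average-cost pricing also meets (Theorem 4).
4. With polymatroid constraints and identical slot costs, the worst-case peak ratio is $H_T$ (Theorem 5).
5. On series-parallel networks with common terminals, the game is both dominance solvable and optimal (Theorem 6).

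The closest optimality result is in [14], which treats unsplittable users on series-parallel networks and charges them according to a fixed priority order. The rule studied here is anonymous.

Section II presents the model. Section III analyzes the equilibrium, and Section IV its load balancing properties. Section V treats networks, and Section VI concludes.

## II. System Model

A retailer serves $N$ consumers over the slots $\mathcal T=\{1,\dots,T\}$. Consumer $i$ demands $x^i_t\ge0$ in slot $t$. The load $X_t=\sum_i x^i_t$ costs the retailer $C_t(X_t)$.

A cost function $C$ is *regular* if $C(0)=0$ and its marginal cost $c=C'$ is continuous, strictly increasing and unbounded on $[0,\infty)$. Costs are regular unless stated otherwise. In particular they are finite, so the hard capacity limit of [1] is not modeled. Define the supply curve $y_t(\lambda)=c_t^{-1}(\lambda)$ for $\lambda\ge c_t(0)$, and $y_t(\lambda)=0$ otherwise.

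### A. The Load Balancing Game

Under increasing-block pricing, consumer $i$ pays in slot $t$

$$M^i_t=\int_0^{x^i_t}c_t\big(q^i_t(u)\big)\,du,\qquad q^i_t(u)=u+\sum_{j\ne i}\min(u,x^j_t).\tag{1}$$

Fix a slot, number the consumers so that $x^1\le\dots\le x^N$, and put $q_i=\sum_j\min(x^i,x^j)$. Integrating between consecutive demands gives the recursion

$$\sum_{k<i}M^k+(N-i+1)M^i=C(q_i),\qquad i=1,\dots,N.\tag{2}$$

It determines the payments, and for $i=N$ it says that they add up to the cost.

Consumer $i$ chooses a schedule $x^i$ from a compact convex set $\mathcal X^i$ to minimize its bill $\sum_tM^i_t$. The bill is continuous in all demands and strictly convex in $x^i$.

### B. Feasible Schedules

Write $x(S)=\sum_{t\in S}x_t$. For a nondecreasing submodular function $f$ on the subsets of $\mathcal T$ with $f(\emptyset)=0$, the *polymatroid* and its *base polytope* are

$$P(f)=\{x\ge0: x(S)\le f(S)\ \ \forall S\},\qquad B(f)=\{x\in P(f):x(\mathcal T)=f(\mathcal T)\}.$$

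A set $S$ is *tight* for $x$ if $x(S)=f(S)$. We use three standard facts [15], [16].

- **F1:** A point $x\in B(f)$ minimizes $p\cdot x$ over $B(f)$ if and only if every set $\{t:p_t\le\lambda\}$ is tight.
- **F2:** The tight sets of a point of $P(f)$ are closed under union. Also, $B(f)+B(g)=B(f+g)$.
- **F3:** A nonempty compact convex set $\mathcal X\subseteq\{x\ge0:x(\mathcal T)=\beta\}$ is a base polytope if $p\mapsto\min_{x\in\mathcal X}p\cdot x$ is linear on each cone obtained by ordering the coordinates of $p$. (Its support function is then the Lovász extension of $f(S)=\max_{\mathcal X}x(S)$, and convexity of this extension makes $f$ submodular.)

A load that needs energy $\beta\le\sum_t r_t$ and can draw at most $r_t$ in slot $t$ has $f(S)=\min\{\beta,r(S)\}$. By F2, households with several such loads and a fixed background demand are covered too. A *window consumer* may split its requirement freely over a given set of slots. It is *unrestricted* if this set is $\mathcal T$, as in [1].

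### C. Dominance Solvability

A *belief* of consumer $i$ is a probability distribution over the schedules of the others, possibly correlated. By strict convexity, the best response to a belief is unique and depends continuously on it. A schedule $x$ is that best response if and only if

$$x\in\arg\min_{z\in\mathcal X^i}p\cdot z,\qquad\text{where } p_t=\mathbb E\big[c_t(q^i_t(x_t))\big].\tag{3}$$

We call $p$ the consumer's vector of marginal prices.

**Definition 1.** Let $\Sigma^i_0=\mathcal X^i$, and let $\Sigma^i_{k+1}$ be the set of best responses to beliefs supported on $\prod_{j\ne i}\Sigma^j_k$. Put $\Sigma_k=\prod_i\Sigma^i_k$. The game is *dominance solvable* if $\Sigma_\infty=\bigcap_k\Sigma_k$ is a single profile.

The sets $\Sigma_k$ are nonempty, compact and decreasing. By the minimax theorem, each round removes exactly the schedules that are strictly dominated against the remaining profiles.

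If $\Sigma_\infty=\{\hat x\}$, then $\hat x$ is the unique Nash equilibrium point (NEP). Indeed, every NEP survives all rounds, and so does each consumer's best response to $\hat x$.

## III. Nash Equilibrium with Scheduling Constraints

### A. Zero-Revenue Model

**Theorem 1.** *Let the costs be regular and $\mathcal X^i=B(f_i)$ for all $i$. Put $m=NT$ and $\beta=\max_if_i(\mathcal T)$. For every integer $r\ge1$, the $\ell_1$-diameter of $\Sigma_{mr}$ is at most*

$$2^m\beta\,e^{-r/m}.$$

*Hence the game is dominance solvable. After $O(m^3+m^2\log(1/\varepsilon))$ rounds, every surviving profile is within $\varepsilon\beta$ of the unique NEP.*

As in [10], the proof works upward from the cheapest units. In place of an order on the consumers, it uses one rising price that supports a lower bound on demand in every slot.

*Proof.* **Step 1: The invariant.** After $k$ rounds we maintain a price $\lambda$ and a division of the $m$ pairs $(j,t)$ into *active* and *frozen* pairs. Each frozen pair has an interval $[a^j_t,b^j_t]\subset[0,\infty)$. Let $D_t$ be the total length of the intervals in slot $t$, and let $D=\sum_tD_t$.

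For a slot with $n_t\ge1$ active pairs, define

$$Q_t(u)=n_tu+\sum_{j:\,(j,t)\text{ frozen}}\min(u,b^j_t),\qquad s_t=Q_t^{-1}(y_t(\lambda)).$$

The slopes of $Q_t$ lie between $1$ and $N$. The invariant is that every $z\in\Sigma^j_k$ satisfies

$$z_t\ge s_t\ \text{ if }(j,t)\text{ is active},\qquad z_t\in[a^j_t,b^j_t]\ \text{ if }(j,t)\text{ is frozen}.$$

The *gap* of an active pair $(j,t)$ is $\max_{z\in\Sigma^j_k}z_t-s_t$. Initially all pairs are active and $\lambda=\min_tc_t(0)$. Then $s_t=0$, $D=0$, and every gap is at most $\beta$.

Suppose $(i,t)$ is active and the other consumers play in $\Sigma_k$. The invariant gives

$$q^i_t(u)\le Q_t(u)\quad\text{for }u\ge0,\tag{4}$$

$$q^i_t(u)\ge y_t(\lambda)+(u-s_t)-D_t\quad\text{for }u\ge s_t.\tag{5}$$

For (5), each other active consumer contributes at least $s_t$ to $q^i_t(u)$. Each frozen consumer $j$ contributes at least $\min(s_t,b^j_t)-(b^j_t-a^j_t)$.

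**Step 2: Raising the price.** While an active pair remains, set

$$\lambda^+=\min\big\{c_t(Q_t(z_t)):(j,t)\text{ active},\ z\in\Sigma^j_{k+1}\big\},\qquad s_t^+=Q_t^{-1}(y_t(\lambda^+)).$$

Since $\Sigma_{k+1}\subseteq\Sigma_k$ and $c_t(y_t(\lambda))\ge\lambda$, we have $\lambda^+\ge\lambda$ and $s_t^+\ge s_t$. By the definition of $\lambda^+$, the invariant holds after round $k+1$ with this price. No gap has increased.

**Step 3: One gap contracts.** Let the minimum be attained at the pair $(i,t_0)$ and the schedule $x\in\Sigma^i_{k+1}$. This schedule is the best response to a belief on $\Sigma_k$. Let $p$ be its marginal prices, and put

$$L=\{t:p_t\le\lambda^+\},\qquad L'=\{t\in L:(i,t)\text{ is active}\}.$$

By (4), $t_0\in L'$.

For each $t\in L'$, some profile in the support of the belief has $c_t(q^i_t(x_t))\le\lambda^+$, and hence $q^i_t(x_t)\le y_t(\lambda^+)$. With (5) and the slope bound on $Q_t$, this gives

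$$x_t-s_t\le y_t(\lambda^+)-y_t(\lambda)+D_t\le N(s_t^+-s_t)+D_t.$$

Now take any $z\in\Sigma^i_{k+1}$. By (3) and F1, the set $L$ is tight for $x$, so $z(L)\le x(L)$. For $t\in L\setminus L'$ we have $x_t-z_t\le D_t$. Therefore

$$\sum_{t\in L'}(z_t-s_t)\le N\sum_{t\in L'}(s^+_t-s_t)+D.\tag{6}$$

Choose $t^*\in L'$ that maximizes $s_t^+-s_t$, and call this maximum $\Delta$. Every term on the left of (6) is nonnegative, so

$$G:=\max_{z\in\Sigma^i_{k+1}}z_{t^*}-s_{t^*}\le m\Delta+D.$$

The old gap $g$ of $(i,t^*)$ is at least $G$, and its new gap is $g^+=G-\Delta$. Hence

$$g^+-D\le(1-1/m)(g-D).\tag{7}$$

We give the pair $(i,t^*)$ one *mark*.

**Step 4: Freezing.** When a pair $(i,t)$ receives its $r$th mark, freeze it with the interval $[s_t^+,s_t^++g^+]$. This does not change $Q_t$ on $[0,s_t^+]$. The other active pairs therefore keep their lower bounds and gaps, and the invariant persists.

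For an active pair, the quantity $g-D$ starts at most at $\beta$ and never increases. By (7), it is at most $\delta=\beta e^{-r/m}$ after $r$ marks. Each freezing thus replaces $D$ by at most $2D+\delta$.

Every round places one mark, so all $m$ pairs are frozen after $mr$ rounds. At that point $D\le(2^m-1)\delta$, and $D$ bounds the diameter of $\Sigma_{mr}$. ∎

The consequence for learning follows by a familiar induction [17].

**Corollary 1.** *In the setting of Theorem 1, let consumers repeatedly revise their schedules. Suppose there are times $0=n_0<n_1<\cdots$ such that, from time $n_{k+1}$ on, every current schedule is a best response to a belief over schedules held at time $n_k$ or later. Then the profile lies in $\Sigma_k$ from time $n_k$ on.*

*Proof.* The claim holds for $k=0$. If it holds for $k$, all beliefs in use from time $n_{k+1}$ on are supported on $\Sigma_k$, which gives the claim for $k+1$. ∎

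Such times exist whenever everyone updates infinitely often and old information is eventually discarded. No step size, update order or bound on delays is required.

**Remark:** Take two slots with $c_t(u)=u$ and $N$ unrestricted consumers with requirement $1$. If all others play $(\frac12+e,\frac12-e)$ with $e\ge0$, the best response is $(\frac12-e',\frac12+e')$. Under average-cost pricing, $e'=\min\{\frac{N-1}2e,\frac12\}$, so for $N\ge3$ the whole load can alternate between the slots forever. Under (1), $e'=\frac{N-1}{N+1}e$. In particular, $\Omega(N\log(1/\varepsilon))$ rounds can be necessary in Theorem 1.

### B. Concave Revenue Model

Now let each consumer own several appliances, with $A$ appliances in total. Appliance $a$ draws a vector $w^a\in P(f_a)$ whose total is at least $\beta_a$, where $0\le\beta_a\le F_a:=f_a(\mathcal T)$. It earns $E_a(w^a(\mathcal T))$, with $E_a$ continuous and concave. A consumer's schedule is the sum of its appliances' vectors. Its payoff is the largest revenue obtainable from that schedule, less its bill.

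**Corollary 2.** *In this model, let each $C_t$ be continuous and strictly convex with $C_t(0)=0$, possibly with kinks. The conclusion of Theorem 1 holds with $m=N(T+A)$ and with $\beta$ the largest sum of the $F_a$ over one consumer's appliances.*

*Proof.* Give appliance $a$ a private slot $t_a$, in which it demands the energy $F_a-w^a(\mathcal T)$ that it forgoes. Its extended feasible set is the base polytope of

$$S\mapsto\min\{F_a,\ f_a(S\cap\mathcal T)+(F_a-\beta_a)\mathbf 1[t_a\in S]\}.$$

By F2, each consumer's extended feasible set is also a base polytope. Give slot $t_a$ the convex cost $u\mapsto E_a(F_a)-E_a(F_a-u)$. Its only user pays this whole cost. The surviving sets of the original game are therefore the projections of those of the extended game. If all costs are regular, Theorem 1 applies.

Otherwise, approximate all costs uniformly on the relevant compact intervals by regular ones. By (2), the payoffs converge uniformly. The limiting payoffs are continuous, and strictly concave in the consumer's own schedule. Hence best responses in the approximating games converge whenever the beliefs converge.

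By induction on $k$, every point of $\Sigma_k$ is a limit of points that survive $k$ rounds in the approximating games. For the induction step, approximate a belief by a finitely supported one, and then approximate each atom. The diameter bound does not depend on the costs, so it passes to the limit. ∎

### C. Necessity of the Polymatroid Condition

For average-cost pricing, non-matroid set systems were shown in [6] to admit multiple equilibria with three or more players. For increasing-block pricing we obtain a converse that covers arbitrary convex sets and needs only two consumers.

**Theorem 2.** *Let $\mathcal X\subseteq\{x\ge0:x(\mathcal T)=\beta\}$ be nonempty, compact and convex, but not a base polytope. There is a game with regular costs, one consumer with feasible set $\mathcal X$, and one window consumer, that has two NEPs with different loads.*

*Proof.* Let $F(p)=\arg\min_{x\in\mathcal X}p\cdot x$. For $x\in F(p)$ and $x'\in F(p')$ we have

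$$(p-p')\cdot(x-x')\le0.\tag{8}$$

By F3, we can number the slots so that the cone $K=\{p:p_1<\dots<p_T\}$ has more than one point in $F(K)=\bigcup_{p\in K}F(p)$. Let $\ell$ be the largest index whose coordinate is not constant on $F(K)$, and let $e_\ell$ be its unit vector.

**Step 1: There are $p\in K$ and $x\in F(p)$ such that $x\notin F(p+\tau e_\ell)$ for all $\tau>0$.** Suppose not. For $p\in K$ and $x\in F(p)$, the values $\tau\ge0$ with $x\in F(p+\tau e_\ell)$ form a closed interval, which then cannot end inside $K$. So $F(p)\subseteq F(p+\rho e_\ell)$ whenever $\rho>0$ and both vectors lie in $K$.

Take any $p,\tilde p\in K$, $x\in F(p)$ and $\tilde x\in F(\tilde p)$. Choose $\rho>0$ so that the segment from $p$ to $\tilde p$, shifted by $\rho e_\ell$, stays in $K$. Put $p^{(k)}=p+\frac kn(\tilde p-p)$, and choose $x^{(k)}\in F(p^{(k)})$ with $x^{(0)}=x$ and $x^{(n)}=\tilde x$. Apply (8) at the prices $p^{(k)}+\rho e_\ell$ and $p^{(k+1)}$, and sum over $k$:

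$$\rho(x_\ell-\tilde x_\ell)\le\tfrac1n(\tilde p-p)\cdot(x-\tilde x).$$

Letting $n\to\infty$ and using symmetry gives $x_\ell=\tilde x_\ell$. This contradicts the choice of $\ell$.

Fix $p$ and $x$ as claimed. Note that $x_\ell>0$, since otherwise raising $p_\ell$ would leave $x$ optimal.

**Step 2: A second schedule.** For small $\tau>0$, let $x'$ minimize $(p+\tau e_\ell)\cdot z+\frac12\|z-x\|_2^2$ over $\mathcal X$. Put $d=x'-x$ and $p'=p+\tau e_\ell+d$. Then $x'\in F(p')$, and $d\ne0$ by Step 1.

By (8), $\|d\|_2^2\le-\tau d_\ell$, so $d_\ell<0$ and $\|d\|_2\le\tau$. The entries of $d$ sum to zero, so $d_\ell^2<\|d\|_2^2\le\tau|d_\ell|$. Hence $p'_\ell>p_\ell$.

For small $\tau$ we have $p'\in K$, and so $d_t=0$ for $t>\ell$. If $d_\ell$ were the only negative entry, we would get $p\cdot d<0$, contradicting $x\in F(p)$. Thus the set $S=\{t:d_t>0\}\subseteq\{1,\dots,\ell-1\}$ satisfies $d(S)>|d_\ell|$.

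Choose $\theta\in(0,1)$ with $w:=\theta d(S)>|d_\ell|$. For small $\tau$ we have $2w<x_\ell$, which implies $w<x'_\ell$. We can also choose numbers $\mu,\mu'$ with

$$\max_{t\in S}p'_t<\mu<\mu'<p_\ell.$$

**Step 3: The game.** The second consumer has window $S\cup\{\ell\}$ and requirement $3\beta|S|$. Consider its two schedules

$$z_t=3\beta,\quad z'_t=3\beta-\theta d_t\quad(t\in S),\qquad z_\ell=0,\quad z'_\ell=w.$$

At the profiles $(x,z)$ and $(x',z')$, the two consumers' marginal prices are the values of $c_t$ at the following arguments. We prescribe these values as shown.

| Slot | Arguments of $c_t$ | Values |
|---|---|---|
| $t\in S$ | $2x_t<2x'_t<x_t+z_t<x'_t+z'_t$ | $p_t<p'_t<\mu<\mu'$ |
| $\ell$ | $0<2w<x_\ell<x'_\ell+w$ | $\mu<\mu'<p_\ell<p'_\ell$ |

Arguments and values increase together in each row, so they interpolate to regular costs. In all other slots take $c_t(u)=p_t+u-x_t$.

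The first consumer faces $p$ at the first profile and $p'$ at the second. The second consumer faces the constant price $\mu$, respectively $\mu'$, throughout its window. By (3), both profiles are NEPs, and their loads in slot $\ell$ differ. Adding one constant to all $c_t$ makes them positive without changing the equilibria. ∎

## IV. Load Balancing at the Nash Equilibrium

The NEP of Theorem 1 can be described by an ascending-price procedure, similar in spirit to the simultaneous eating algorithm of [18]. Start from zero demands and $\lambda=\min_tc_t(0)$, with all pairs $(i,t)$ open. Raise $\lambda$ continuously under two rules.

- In every slot that has an open pair, raise the open demands equally so that the load stays equal to $y_t(\lambda)$.
- Close $(i,t)$ as soon as $t$ belongs to a set that is tight for $x^i$.

The supply curves are continuous and unbounded, so each $x^i$ stays in $P(f_i)$ and all pairs eventually close.

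**Lemma 1.** *The procedure ends at the NEP.*

*Proof.* Let $\lambda^i_t$ be the price at which $(i,t)$ closes. Each set $\{t:\lambda^i_t\le\lambda\}$ is a union of tight sets, and is tight by F2. Thus the final schedule $x^i$ lies in $B(f_i)$, and by F1 it minimizes $\sum_t\lambda^i_tz_t$ there.

When $(i,t)$ closes, the load in slot $t$ equals $q^i_t(x^i_t)$, evaluated at the final profile. The final marginal price is therefore $c_t(y_t(\lambda^i_t))$. It equals $\lambda^i_t$ if $x^i_t>0$, and is at least $\lambda^i_t$ otherwise. Raising the prices of unused slots preserves optimality, so (3) holds. ∎

### A. Unrestricted Consumers

**Theorem 3.** *With regular costs and unrestricted consumers with fixed requirements, the NEP minimizes $\sum_tC_t(X_t)$.*

*Proof.* All pairs of an unrestricted consumer close together. Every slot thus has an open pair until the last consumer finishes, at some price $\lambda^*$. Hence $X_t=y_t(\lambda^*)$ for all $t$. This is the optimality condition for minimizing the total cost with the total load fixed. ∎

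We next ask whether another scheme could do the same. A *slot tariff* assigns to every regular cost $C$ payment functions $M^1,\dots,M^N$ of the demands $x\in\mathbb R^N_+$ in that slot. Write $X=\sum_ix^i$, and consider four conditions.

- **P1:** $\sum_iM^i(x)=C(X)$, and $M^i(x)=0$ when $x^i=0$.
- **P2:** Permuting the demands permutes the payments.
- **P3:** Each $M^i$ is continuously differentiable on $\mathbb R^N_+$.
- **P4:** $\partial_jM^i\ge0$ for $j\ne i$.

Average-cost pricing satisfies P1–P4, and so does (1). Indeed, with ordered demands, (2) gives $\partial_iM^i=c(q_i)$, $\partial_jM^i=0$ for $j>i$, and

$$\partial_jM^i=\sum_{k=j+1}^{i}\frac{c(q_k)-c(q_{k-1})}{N-k+1}\ge0\quad\text{for }j<i.$$

These expressions agree across ties, where $q_k=q_{k-1}$.

**Theorem 4.** *Let a slot tariff for $N$ consumers satisfy P1–P4. Suppose that every two-slot game with regular costs and unrestricted consumers has at least one NEP that minimizes total cost. Then the tariff is increasing-block pricing.*

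*Proof.* Fix $C$. Call consumer $i$ *fully charged* at $x$ if $\partial_iM^i(x)\ge c(X)$. By P1, $\sum_k\partial_iM^k=c(X)$. By P4, a fully charged consumer $i$ therefore has $\partial_iM^k(x)=0$ for all $k\ne i$.

**Step 1: At every $x\ne0$, someone is fully charged.** Give slot 1 the cost $C$ and slot 2 the cost $\tilde C(u)=C(X+u)-C(X)$. Let consumer $i$ require $(1+\eta)x^i$, with $\eta>0$. The optimal loads are $X+\eta X/2$ and $\eta X/2$.

In an optimal NEP, some consumer $i$ uses slot 2, so its marginal price in slot 1 is at least that in slot 2. Let $\eta\to0$ along a sequence on which $i$ is fixed. The demands tend to $x$ in slot 1 and to $0$ in slot 2. By P1, a consumer alone in slot 2 pays $\tilde C$, so its marginal price at the zero profile is $\tilde C'(0)=c(X)$. By P3, consumer $i$ is fully charged at $x$.

**Step 2: Every largest consumer is fully charged.** Let $x^j=a=\max_kx^k>0$, and write $p=\partial_jM^j$. Suppose that $p(x)+3\theta<c(X)$ for some $\theta>0$.

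Consider the box $R=\{z:x^k\le z^k\le a\ \ \forall k\}$, on which $z^j=a$. By P3, there is $h\in(0,a)$ such that $[M^j(z)-M^j(z-he_j)]/h$ is within $\theta$ of $p(z)$ throughout $R$. Let $z$ minimize

$$M^j(z)-\frac{\theta h}{Na}\sum_kz^k$$

over $R$. Then $M^j(z)\le M^j(x)+\theta h$. By P4, also $M^j(z-he_j)\ge M^j(x-he_j)$. Hence

$$p(z)\le p(x)+3\theta<c(X)\le c\Big(\sum_kz^k\Big).$$

So $j$ is not fully charged at $z$, and by P2 neither is anyone else with demand $a$. Step 1 gives a fully charged consumer $i$ with $z^i<a$. Since $\partial_iM^j(z)=0$, a small increase of $z^i$ lowers the objective within $R$. This is a contradiction.

**Step 3: The payments.** The rest follows an observation in [10]. Let $x\wedge u$ be the vector of demands capped at $u$. As $u$ grows beyond $x^i$, only largest consumers other than $i$ change their demands. By Step 2, $M^i(x\wedge u)=M^i(x)$ for all $u\ge x^i$.

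Order the demands. At $x\wedge x^i$, each consumer $k<i$ pays $M^k(x)$, and by P2 each of the other $N-i+1$ consumers pays $M^i(x)$. Condition P1 now gives (2). ∎

**Remark:** Theorems 3 and 4 concern the scheduling of fixed requirements. When the totals are elastic, serial cost sharing need not maximize surplus, even for one good [13].

### B. Restricted Consumers

With restrictions, uniqueness and exact optimality cannot both be guaranteed by any scheme.

**Lemma 2.** *Take two consumers, two slots with the same regular cost, and any billing rule that depends only on the demands and costs. If a cost-minimizing NEP exists for every choice of base polytopes, then some such game has a continuum of NEPs.*

*Proof.* Let $a\in[0,1]$. Restrict one consumer to the single schedule $(1-a,a)$, and let the other be unrestricted with requirement $1$. The latter's only cost-minimizing schedule is $(a,1-a)$, which must then be a best response. The same holds with the roles exchanged. So every such pair is an NEP when both consumers are unrestricted. ∎

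For identical slots, the loss in peak load under (1) can be determined exactly. The harmonic sum arises as it does in online load balancing [19].

**Theorem 5.** *Let all slots have the same regular cost, and let all feasible sets be base polytopes. If $U$ is the smallest feasible peak load, the peak load at the NEP is at most $H_TU$, where $H_T=\sum_{k=1}^T1/k$. No smaller factor holds for all numbers of consumers.*

*Proof.* Let $x$ be the NEP, with $X_1\ge\dots\ge X_T$, and let $z$ be a feasible profile with peak $U$. Fix $k<T$ and put $S_i=\{t:q^i_t(x^i_t)>X_{k+1}\}$. Since $q^i_t(x^i_t)\le X_t$, we have $S_i\subseteq\{1,\dots,k\}$. By (3) and F1, the complement of $S_i$ is tight for $x^i$, so $x^i(S_i)\le z^i(S_i)$.

In slot $t$, the consumers with $t\notin S_i$ demand at most $X_{k+1}$ together, because their total is at most $q^i_t(x^i_t)$ for the largest of them. Therefore

$$\sum_{t\le k}(X_t-X_{k+1})\le\sum_ix^i(S_i)\le\sum_iz^i(S_i)\le kU.$$

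Let $\bar X_k$ be the average of the $k$ largest loads. Then

$$\bar X_k-\bar X_{k+1}=\frac{\bar X_k-X_{k+1}}{k+1}\le\frac U{k+1}.$$

Summing over $k$ and using $\bar X_T\le U$ gives $X_1\le H_TU$.

For the lower bound, take an integer $R\ge2$ and put $\sigma_k=1/(kR^k)$. For $k=1,\dots,T$, class $k$ has $R^k$ consumers. Each has a flexible requirement $R^{-k}$ with window $\{1,\dots,k\}$, and a fixed demand $\sigma_{k+1}$ in every slot $t>k$.

Let everyone spread the flexible requirement evenly. In each slot $t\le k$, a consumer of class $j\ge k$ demands $\sigma_j$, and one of class $j<k$ demands at least $\sigma_k$. Class $k$ thus faces equal marginal prices throughout its window, so this is the NEP. Its load in slot 1 is $H_T$.

Placing the flexible requirement of class $k$ in slot $k$ gives a peak of at most $1+T/R$. Let $R\to\infty$. ∎

## V. Atomic Flow Games over Series-Parallel Networks

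As noted in [1], unrestricted consumers behave like agents routing flow over parallel links. We now allow any directed two-terminal network built from single links by series and parallel composition. Agent $i$ sends a splittable flow of value $\beta_i$ between the terminals, and pays (1) on each link. With average-cost pricing, such games can have several equilibria [4].

Let $g=(g_e)$ be marginal costs of regular link cost functions. Denote the cheapest flow of value $v$ by $w^g(v)$, and the marginal cost of a component $G$ by $g_G$. In series, marginal costs add. In parallel, their inverses (extended by zero) add, and a branch $G'$ receives $g_{G'}^{-1}(g_G(v))$. By induction, $w^g(v)$ is continuous and nondecreasing in $v$ on every link.

**Lemma 3.** *Fix such marginal costs $\gamma$, an integer $n\ge1$ and $\Delta>0$. There is $\varepsilon\in(0,\Delta]$ such that $w^g(\Delta)\ge w^\gamma(\varepsilon)$ for all $g$ satisfying $\gamma_e(u)\le g_e(u)\le\gamma_e(nu)$ for all $e$ and $u$.*

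*Proof.* The hypothesis is equivalent to $\gamma_e^{-1}/n\le g_e^{-1}\le\gamma_e^{-1}$, so it passes to every component. We use induction on the network. For one link take $\varepsilon=\Delta$. For a series composition take the smaller of the two values.

In a parallel composition $G$, let $b(v)=\gamma_{G'}^{-1}(\gamma_G(v))$ be the share of a branch $G'$ under $\gamma$. Under $g$, this branch receives $g_{G'}^{-1}(g_G(\Delta))\ge b(\Delta)/n$. If $b(\Delta)=0$, any $\varepsilon\le\Delta$ works on $G'$. Otherwise, apply the induction hypothesis to $G'$ and $b(\Delta)/n$ to obtain $\varepsilon'$, and choose $\varepsilon$ with $b(\varepsilon)\le\varepsilon'$. Take the smaller choice over the two branches. ∎

**Theorem 6.** *On a series-parallel network with regular link costs, fixed flow values and common terminals, the game with payments (1) is dominance solvable, and its NEP minimizes total cost.*

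*Proof.* For $0\le v\le\max_j\beta_j$, put $R(v)=\sum_j\min(v,\beta_j)$. Define flows $s(v)$ as follows. Set $s(0)=0$. On each interval where $n$ agents have $\beta_j>v$, let $s(v)$ grow by $1/n$ of the growth of $w^c(R(v))$. Then $s(v)$ is a flow of value $v$, continuous and nondecreasing in $v$, and

$$\sum_js(\min(v,\beta_j))=w^c(R(v)).\tag{9}$$

Let $v$ be the largest value such that every profile in $\Sigma_\infty$ satisfies $x^j\ge s(\min(v,\beta_j))$ for all $j$. The network is acyclic, so every agent with $\beta_j\le v$ plays exactly $s(\beta_j)$.

Suppose that $n\ge1$ agents have $\beta_i>v$, and let $\Delta$ be the smallest of their differences $\beta_i-v$. Let $x^i$ be a flow of such an agent that survives all rounds. Taking a weak limit of beliefs shows that $x^i$ is the best response to a belief on $\Sigma_\infty$. Define

$$g_e(u)=\mathbb E\big[c_e(q^i_e(s_e(v)+u))\big],\qquad\gamma_e(u)=c_e\big(w^c_e(R(v))+u\big).$$

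By (9) and the choice of $v$, we have $\gamma_e(u)\le g_e(u)\le\gamma_e(nu)$.

Since $x^i$ is a best response and $x^i\ge s(v)$, the difference $x^i-s(v)$ equals $w^g(\beta_i-v)$. Lemma 3 gives $\varepsilon\in(0,\Delta]$, independent of $i$ and $x^i$, with

$$x^i-s(v)\ge w^\gamma(\varepsilon)=w^c(R(v)+\varepsilon)-w^c(R(v))\ge s(v+\varepsilon/n)-s(v).$$

The equality uses the monotonicity of $w^c$. This contradicts the maximality of $v$.

Hence $\Sigma_\infty$ is the single profile $x^j=s(\beta_j)$. By (9), its total flow is the cheapest one. ∎

**Remark:** Optimality fails on the Wheatstone network with terminals $o,d$. Give the links $oa$ and $bd$ marginal cost $2u$, the links $ob$ and $ad$ marginal cost $1+u$, and the link $ab$ marginal cost $u$. With total flow $4$, the optimum leaves $ab$ empty. However, if one of two agents has flow $1/20$, its marginal price is at most $1/2$ on the path through $ab$ and at least $1$ on the other paths. That agent always uses $ab$.

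## VI. Conclusion

In this paper we showed that, with strictly convex costs and polymatroid constraints, increasing-block pricing leads uncoordinated consumers to a unique equilibrium at a polynomial rate that does not depend on the costs. Among convex schedule sets with fixed total energy, no further set can be admitted. For unrestricted consumers with fixed requirements, the equilibrium is optimal, and no other tariff satisfying P1–P4 shares this property. We also determined the worst-case peak for identical slots and extended solvability and optimality to series-parallel networks. The best exponent in the convergence bound remains open.
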